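# The Conjugate Gradient Path Tracks the Exact Trust-Region Path: Sharp Bounds Independent of Dimension and Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some affine scaling methods for bound-constrained nonlinear systems replace the exact trust-region path $p(\rho)=-(H+\rho^{-1}M)^{-1}g$ by the polygon $\Gamma$ through the conjugate gradient iterates. Working in exact arithmetic, we prove that $\Gamma$ tracks the exact path point by point. For every symmetric $H$ and every positive definite scaling $M$, a time parameter computed from the conjugate gradient coefficients gives
$$\|\Gamma(\rho)-p(\rho)\|_M\le 2\rho\,\|p'(\rho)\|_M\qquad\text{whenever } M+\rho H\succ0 .$$
The constant 2 is best possible. We also extend Yuan's half-decrease theorem to indefinite $H$, with a sharp additive term for the most negative eigenvalue. For positive semidefinite $H$, following $\Gamma$ to twice the radius and scaling back yields three quarters of the optimal decrease. If in addition $g$ lies in the range of $H$, then $O(\eta^{-1}\log\eta^{-1})$ points stored in one pass yield the fraction $1-\eta$. For linear least squares with centred noise, the mean squared estimation error of $\Gamma(\rho)$ is at most nine times that of ridge regression at each fixed $\rho$.

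*Mathematics subject classification:* 90C30, 65K05, 65F10.

*Key words:* Conjugate gradient path, Trust region, Affine scaling, Jacobi matrix.

## 1. Introduction

Consider the bound-constrained system
$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\}. \tag{1.1}$$
Affine scaling methods [1, 3] obtain a trial step from the subproblem
$$\min\ \psi(p)=g^Tp+\tfrac12p^THp\quad\text{s.t.}\quad \|p\|_M=(p^TMp)^{1/2}\le\Delta . \tag{1.2}$$
Here $g\neq0$ is the gradient of $\frac12\|F\|^2$, $H$ is symmetric, and the positive definite matrix $M$ reflects the distance to the bounds. As $\Delta$ varies, the solutions of (1.2) trace the *optimal path*. Apart from a Newton end point, or a straight final piece in the hard case, it consists of the points
$$p(\rho)=-(H+\rho^{-1}M)^{-1}g,\qquad \rho>0,\quad M+\rho H\succ0 . \tag{1.3}$$
Each of them requires the solution of a linear system. Jia and Zhu [13] search instead along the conjugate gradient path $\Gamma$, one of the curvilinear paths of Bulteau and Vial [2]. They show that $\Gamma$ gives a Cauchy-type decrease, and that it ends at the Newton step if $H\succ0$. This leaves open how much of the optimal path is retained between these two ends.

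The main result in this direction is due to Yuan [19]. For convex models, the Steihaug–Toint point [17, 18], where $\Gamma$ leaves the trust region, achieves half of the optimal decrease. No fixed fraction is guaranteed for indefinite models [4, §7.5]. A same-radius estimate for projected gradient descent is given in [20]. The generalized Lanczos method [9] solves (1.2) accurately, but it stores the Lanczos basis or makes a second pass. Multi-shift methods [6] keep vectors for every shift considered.

In regularization theory, Nemirovskii [15] analysed conjugate gradients through the derivative at zero of the residual polynomial. Hucker and Reiß [11] extended this analysis to the interpolated path. Hucker, Reiß and Stark [12] compared its prediction risk with those of gradient flow and ridge regression, with a factor that involves the spectrum. Gerth and Soodhalter [7] expressed Tikhonov iterates as filtered sums of Lanczos vectors.

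These works compare objective values or risks, or relate the two families of vectors algebraically. Our main result, Theorem 3.2, bounds the distance between the two paths themselves:
$$\|\Gamma(\rho)-p(\rho)\|_M\le2\rho\,\|p'(\rho)\|_M . \tag{1.4}$$
The right side is twice the speed of the optimal path with respect to $\log\rho$. So wherever the optimal path lingers, the conjugate gradient path is close to it at the same time. The estimate holds on all of (1.3), including indefinite $H$.

Our second result, Theorem 4.2, concerns the decrease. Let $\operatorname{Pred}(\Delta)$ be the optimal decrease in (1.2), and let $\delta\ge0$ be the least number with $H+\delta M\succeq0$. If $\Gamma_\Delta$ denotes the Steihaug–Toint point for radius $\Delta$, then
$$-\psi(\Gamma_{c\Delta})\ge\frac c2\Big(\operatorname{Pred}(\Delta)-\frac{\delta\Delta^2}{2}\Big),\qquad 0<c\le2 . \tag{1.5}$$
This is sharp for every $c$ and $\delta$, and Yuan's theorem is the case $c=1$, $\delta=0$. The case $c=2$ leads to a step with the guarantee $3/4$ in place of $1/2$ for convex models.

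All results assume exact arithmetic. They concern the quadratic model, and we make no claim about the convergence of an outer iteration for (1.1).

Section 2 describes the path and the modified step. Section 3 proves (1.4), an analogue for the gradient path, and their consequences. Section 4 studies the model decrease, and Section 5 gives the extremal examples.

## 2. Algorithm

### 2.1. Affine scaling conjugate gradient path

Put $v_1=0$, $r_1=-g$, $d_1=M^{-1}r_1$. As long as $r_j\ne0$ and $d_j^THd_j>0$, set
$$\alpha_j=\frac{r_j^TM^{-1}r_j}{d_j^THd_j},\qquad v_{j+1}=v_j+\alpha_jd_j,\qquad r_{j+1}=r_j-\alpha_jHd_j,$$
$$\beta_j=\frac{r_{j+1}^TM^{-1}r_{j+1}}{r_j^TM^{-1}r_j},\qquad d_{j+1}=M^{-1}r_{j+1}+\beta_jd_j .$$
Let $r_m$ be the last nonzero residual generated. Either $r_{m+1}=0$ and the path ends at $v_{m+1}$, or $d_m^THd_m\le0$. In the second case we put $\alpha_m=\infty$, and the path ends with a descending ray. Apart from the origin, the path consists of the points
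$$v_k+\alpha d_k,\qquad 1\le k\le m,\quad 0<\alpha\le\alpha_k,\quad\alpha<\infty. \tag{2.1}$$
We assign to the point (2.1) the *time*
$$\rho=\sum_{j<k}\alpha_j\omega_j+\alpha\omega_k,\qquad \omega_j=\frac{d_j^TMd_j}{r_j^TM^{-1}r_j}, \tag{2.2}$$
and denote it by $\Gamma(\rho)$. If the path has an end point, $\Gamma(\rho)$ stays there for all later times. The weights satisfy $\omega_1=1$ and $\omega_{j+1}=1+\beta_j\omega_j$, so they cost only scalar operations.

The parameter used in [13] is (2.2) with all weights equal to one. The time (2.2) is the derivative parameter of [11, 15], as the proof of Theorem 3.3 will show.

### 2.2. Properties of the conjugate gradient path

The substitution $p\mapsto M^{1/2}p$ preserves $\alpha_j,\beta_j,\omega_j$ and reduces everything to $M=I$. **From now on we take $M=I$ and write $b=-g$.** For general $M$, read $\|\cdot\|_M$ for $\|\cdot\|$. The signs $\le,\ge$ between vectors or matrices are entrywise.

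We use the classical relations [10]. The residuals $r_j=b-Hv_j$ are orthogonal, the directions are $H$-conjugate, and
$$d_k=\|r_k\|^2\sum_{j\le k}\frac{r_j}{\|r_j\|^2}. \tag{2.3}$$
Put $t_j=\sum_{i<j}\alpha_i\|r_i\|^2$ and $L=t_{m+1}\le\infty$. We give the point (2.1) the *level* $t=t_k+\alpha\|r_k\|^2$ and also denote it by $Y(t)$. The next lemma is the discrete string picture of a Jacobi matrix; compare [14].

**Lemma 2.1.** *For finite $t\in[0,L]$,*
$$Y(t)=\sum_{j\le m}(t-t_j)_+\frac{r_j}{\|r_j\|^2},\qquad b^TY(t)=t,\qquad Y(t)^THY(t)\le t, \tag{2.4}$$
*with equality in the last relation at the vertices $v_j=Y(t_j)$. The norm $\|Y(t)\|$ is strictly increasing, and*
$$\|Y(\theta t)\|\le\theta\|Y(t)\|,\qquad 0\le\theta\le1. \tag{2.5}$$

*Proof.* The first formula follows by summing (2.3), and the second from $b=r_1$. Conjugacy gives $Y(t)^THY(t)=t_k+\alpha^2d_k^THd_k$. Moreover $\alpha\, d_k^THd_k\le\|r_k\|^2$, with equality if $\alpha=\alpha_k$. The statements on norms follow from orthogonality and $(\theta t-t_j)_+\le\theta(t-t_j)_+$. □

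We write $\Gamma_\Delta$ for the point of the path with norm $\Delta$, or for the end point if the path never reaches that norm.

Let $\mathcal K=\operatorname{span}\{b,Hb,\dots\}$ have dimension $N$. Extend $q_j=r_j/\|r_j\|$, $j\le m$, to a Lanczos basis $Q=[q_1,\dots,q_N]$ of $\mathcal K$. Choose the remaining signs so that the tridiagonal matrix $T=Q^THQ$ has negative off-diagonal entries. This is consistent with the first $m$ vectors, since $r_{j+1}^THr_j=-\|r_{j+1}\|^2/\alpha_j$.

For a square matrix $A$, let $A_j$ be its leading $j\times j$ block and $A_{>j}$ the complementary trailing block. Let $Q_k=[q_1,\dots,q_k]$. If $A$ is positive definite and tridiagonal with negative off-diagonal entries, then $A^{-1}\ge0$, and Cramer's rule gives
$$e_j^TA^{-1}e_1=\Big(\prod_{i<j}|A_{i,i+1}|\Big)\frac{\det A_{>j}}{\det A}>0 . \tag{2.6}$$

The next lemma changes the last diagonal entry of $T_k$, as in Gauss–Radau quadrature [8].

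**Lemma 2.2.** *For the point (2.1), with time $\rho$, there is $\chi\ge0$ such that $S=T_k+\chi e_ke_k^T$ is positive definite and*
$$\Gamma(\rho)=\|b\|\,Q_kS^{-1}e_1,\qquad \operatorname{tr}S^{-1}=\rho. \tag{2.7}$$
*At an end point, $k=N$ and $S=T$.*

*Proof.* Let $P$ have columns $d_j/\|r_j\|$, $j\le k$. Let $B$ be unit lower bidiagonal with $B_{j+1,j}=-\|r_{j+1}\|/\|r_j\|$. The recursion for $d_j$ says that $Q_k=PB^T$. Hence
$$T_k=B\operatorname{diag}\big(\alpha_1^{-1},\dots,\alpha_{k-1}^{-1},\ d_k^THd_k/\|r_k\|^2\big)B^T .$$
Define $S$ by raising the last pivot to $1/\alpha$. Since $Be_k=e_k$, it has the stated form, and
$$S^{-1}=B^{-T}\operatorname{diag}(\alpha_1,\dots,\alpha_{k-1},\alpha)B^{-1}.$$
Now $\|b\|B^{-1}e_1=(\|r_1\|,\dots,\|r_k\|)^T$ and $Q_kB^{-T}=P$. This gives the first formula in (2.7). The second follows from $\|B^{-T}e_j\|^2=\|Pe_j\|^2=\omega_j$. At an end point $r_{m+1}=0$ and $\alpha=\alpha_m$, so $N=m$ and $\chi=0$. □

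### 2.3. A step from the doubled radius

**Algorithm 1.**

1. Follow the conjugate gradient path until it reaches norm $2\Delta$ or ends.
2. Return $s=\min\{1,\Delta/\|\Gamma_{2\Delta}\|\}\,\Gamma_{2\Delta}$.

**Remark 2.1.** The storage is that of the Steihaug–Toint method, although more conjugate gradient iterations may be needed. If the end point of the path lies in the trust region, it is returned unchanged.

**Remark 2.2.** Let $x\in\operatorname{int}(\Omega)$ and $M=D^2$, with $D$ positive diagonal and $D_{ii}^{-1}\le\min\{x^i-l^i,u^i-x^i\}$. If $\Delta<1$, then $x+s$ is strictly feasible. For other scalings, such as that of [3], our estimates apply to the step before any step-back from the boundary.

## 3. Global Comparison of the Paths

The constant in (1.4) comes from the following inequality.

**Lemma 3.1.** *If $0\le\varepsilon_i\le\mu_i$ and $\sum_i\mu_i\le1$, then*
$$\prod_i(1+\varepsilon_i)-1\le2\sum_i\frac{\varepsilon_i}{1+\mu_i}.$$

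*Proof.* The left side equals $\sum_i\varepsilon_i\int_0^1\prod_{h\ne i}(1+t\varepsilon_h)\,dt$. Since $\sum_{h\ne i}\varepsilon_h\le1-\mu_i$, the $i$th integral is at most
$$\int_0^1e^{t(1-\mu_i)}dt=\sum_{\nu\ge0}\frac{(1-\mu_i)^\nu}{(\nu+1)!}\le\sum_{\nu\ge0}\Big(\frac{1-\mu_i}{2}\Big)^\nu=\frac2{1+\mu_i}.\qquad\square$$

**Theorem 3.2.** *Let $H$ be symmetric, $\rho>0$ and $I+\rho H\succ0$. Then*
$$\big|q_j^T(\Gamma(\rho)-p(\rho))\big|\le2\rho\,q_j^Tp'(\rho),\qquad j=1,\dots,N. \tag{3.1}$$
*Consequently $\|\Gamma(\rho)-p(\rho)\|\le2\rho\|p'(\rho)\|$.*

*Proof.* Multiplying $H$ and $b$ by $\rho$ leaves the iterates unchanged and divides all times by $\rho$. We may therefore assume $\rho=1$, and then $\|b\|=1$. Put $G=(T+I)^{-1}\ge0$. The vectors $p(1)$, $p'(1)$, $\Gamma(1)$ lie in $\mathcal K$ and have Lanczos coordinates
$$y=Ge_1,\qquad z=G^2e_1,\qquad w=\begin{pmatrix}S^{-1}e_1\\0\end{pmatrix},$$
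where $S$ is the $k\times k$ matrix of Lemma 2.2. We must show that $|w-y|\le2z$.

Let $\mu_1\ge\dots\ge\mu_k>0$ be the eigenvalues of $S^{-1}$. Either $\sum\mu_i=1$, or the path has already ended, in which case $S=T$ and $\sum\mu_i<1$.

*Step 1: comparison with the truncated resolvent.* For $s$ near 1, the Schur complement of $T_{>j}+sI$ in $T+sI$ is
$$E_j(s)=T_j+sI-\sigma_j(s)e_je_j^T,\qquad \sigma_j(s)=T_{j,j+1}^2\,e_1^T(T_{>j}+sI)^{-1}e_1,$$
with $\sigma_N=0$. Thus $\sigma_j\ge0$, $\sigma_j'\le0$ and $E_j(1)^{-1}=G_j$. Put $\tilde G=(S+I)^{-1}\ge0$. The resolvent identity gives
$$G_k-\tilde G=(\chi+\sigma_k(1))\,\tilde Ge_ke_k^TG_k\ge0 . \tag{3.2}$$
Hence $\tilde y=\tilde Ge_1$ and $\tilde z=\tilde G^2e_1$ satisfy $\tilde y_j\le y_j$ and $\tilde z_j\le z_j$ for $j\le k$.

*Step 2: $w-y\le2z$.* For $j>k$ this is clear, since $w_j=0$. Fix $j\le k$. Let $\mu_1'\ge\dots\ge\mu_k'$ be the eigenvalues of $(S_{>j})^{-1}$, followed by $j$ zeros. Cauchy interlacing gives $\mu_i'\le\mu_i$. By (2.6),
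$$e_j^T(S+sI)^{-1}e_1=w_j\prod_{i=1}^k\frac{1+s\mu_i'}{1+s\mu_i}.$$
At $s=1$ this function has value $\tilde y_j$ and derivative $-\tilde z_j$. With $\varepsilon_i=(\mu_i-\mu_i')/(1+\mu_i')\in[0,\mu_i]$, we obtain
$$\frac{w_j}{\tilde y_j}=\prod_i(1+\varepsilon_i),\qquad \frac{\tilde z_j}{\tilde y_j}=\sum_i\frac{\varepsilon_i}{1+\mu_i}. \tag{3.3}$$
Lemma 3.1 and Step 1 now give
$$w_j-y_j\le w_j-\tilde y_j\le2\tilde z_j\le2z_j .$$

If $S=T$, then $y=\tilde y\le w$ by (3.3), and the proof is complete. So we assume from now on that $\sum\mu_i=1$.

*Step 3: $y_j\le2z_j$ for $j\ge k$.* By (2.6), $e_j^T(T+sI)^{-1}e_1$ is a positive constant divided by $\det E_j(s)$. Logarithmic differentiation at $s=1$ gives
$$z_j/y_j=\operatorname{tr}\big(G_jE_j'(1)\big).$$
Since $E_j'(1)\succeq I$, it follows from (3.2) that
$$\frac{z_j}{y_j}\ge\operatorname{tr}G_j\ge\operatorname{tr}G_k\ge\operatorname{tr}\tilde G=\sum_i\frac{\mu_i}{1+\mu_i}\ge\frac12 .$$

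*Step 4: $y-w\le2z$.* Put $h=2z-y+w$. By Step 3, $h_j\ge0$ for $j\ge k$. For $j<k$, the $j$th entry of $Tw$ equals that of $e_1$. Therefore
$$\big((T+I)h\big)_j=2y_j+w_j\ge0,\qquad j<k .$$
Move the term $T_{k-1,k}h_k\le0$ to the right side. This shows that $(T_{k-1}+I)(h_1,\dots,h_{k-1})^T\ge0$. As $(T_{k-1}+I)^{-1}\ge0$, we conclude that $h\ge0$. □

The third path of [2] is the gradient path $\gamma(\rho)=\int_0^\rho e^{-tH}b\,dt$. For convex models it is tracked as well. The proof uses Nemirovskii's device of dividing out the smallest zero of the residual polynomial [15], extended to interpolated iterates in [11].

**Theorem 3.3.** *If $H\succeq0$, then for every $\rho>0$,*
$$\|\Gamma(\rho)-\gamma(\rho)\|\le\tfrac32\,\rho\,\|\gamma'(\rho/2)\| .$$

*Proof.* Normalize $\rho=\|b\|=1$ and keep the notation above. If the path has ended, then $H\succeq I$ on $\mathcal K$, because $\operatorname{tr}T^{-1}\le1$. In that case
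$$\|\Gamma(1)-\gamma(1)\|=\|T^{-1}e^{-T}e_1\|\le\|e^{-H/2}b\|,$$
which suffices.

Otherwise $\sum\mu_i=1$. Put
$$R(\lambda)=\prod_i(1-\mu_i\lambda),\qquad R_1(\lambda)=\prod_{i\ge2}(1-\mu_i\lambda),\qquad\theta=1/\mu_1\ge1 .$$
Every polynomial $\pi$ of degree less than $k$ satisfies $\pi(H)b=Q_k\pi(S)e_1$. By the Cayley–Hamilton theorem, $\Gamma(1)$ is therefore obtained by applying $(1-R(\lambda))/\lambda$, as a function of $H$, to $b$. In particular,
$$Q_k^TR(H)b=e_1-T_kS^{-1}e_1=\chi w_ke_k\ge0 .$$
The vector $R_1(S)e_1$ is a nonnegative multiple of the Perron vector of $S^{-1}$. Hence $\int RR_1\,d\nu\ge0$, where $\nu$ is the spectral measure of $b$.

On $[0,\theta]$ we have $0\le RR_1\le e^{-\lambda}$. For $\lambda>\theta$ we have $-RR_1=R^2\theta/(\lambda-\theta)\ge4R^2/\lambda^2$. Consequently
$$\int_{\lambda>\theta}\frac{R^2}{\lambda^2}\,d\nu\le\frac14\int e^{-\lambda}d\nu . \tag{3.4}$$

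The difference $\Gamma(1)-\gamma(1)$ corresponds to the function $(e^{-\lambda}-R(\lambda))/\lambda$. On $[0,\theta]$ we have $(1-\lambda)_+\le R\le e^{-\lambda}$. There this function lies between $0$ and $\min\{\lambda/2,e^{-\lambda}/\lambda\}\le e^{-\lambda/2}$. For $\lambda>\theta$ we have $e^{-\lambda}/\lambda\le e^{-\lambda/2}$, and the remaining term $R/\lambda$ is controlled by (3.4). The triangle inequality gives the bound $\frac32\|e^{-H/2}b\|$. □

**Corollary 3.4.** (1) *If $I+2\rho H\succ0$, then for every $x\in\mathbb R^n$,*
$$\|\Gamma(\rho)-x\|\le5\|p(\rho)-x\|+4\|p(2\rho)-x\| .$$
(2) *If $H\succeq0$ and $b\in\operatorname{range}H$, then*
$$\int_0^\infty\|\Gamma(\rho)-p(\rho)\|^2\,\frac{d\rho}{\rho}\le\frac23\,\|H^+b\|^2 .$$

*Proof.* We have $\rho p'(\rho)=\rho(I+\rho H)^{-2}b$ and
$$p(2\rho)-p(\rho)=\rho(I+2\rho H)^{-1}(I+\rho H)^{-1}b .$$
Thus $\rho\|p'(\rho)\|\le2\|p(2\rho)-p(\rho)\|$, and (1) follows from Theorem 3.2. For (2), integrate the square of (1.4) in an eigenbasis of $H$ and use $\int_0^\infty s(1+s)^{-4}ds=1/6$. □

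By (2), the two paths can be more than $\epsilon\|H^+b\|$ apart only on a set of times of logarithmic measure at most $2/(3\epsilon^2)$. This holds however widely the spectrum is spread.

Since our estimates hold for each right-hand side separately, they also apply to noisy data, although $\Gamma$ depends nonlinearly on the data.

**Corollary 3.5.** *Let $H=J^TJ$ and $b=J^T(Jx^\dagger+\xi)$. Assume that $J$ and $x^\dagger$ are deterministic, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2<\infty$, and put $\Gamma\equiv0$ when $b=0$. For every fixed $\rho>0$,*
$$\mathbb E\|\Gamma(\rho)-x^\dagger\|^2\le\min\big\{9\,\mathbb E\|p(\rho)-x^\dagger\|^2,\ 100\,\mathbb E\|\gamma(\rho/4)-x^\dagger\|^2\big\}.$$

*Proof.* Write $p(\rho)-x^\dagger=-B_0+N_0$, with $B_0=(I+\rho H)^{-1}x^\dagger$ and $N_0=\rho(I+\rho H)^{-1}J^T\xi$. Then
$$\rho p'(\rho)=\rho H(I+\rho H)^{-1}B_0+(I+\rho H)^{-1}N_0 .$$
Both matrices are contractions and $\mathbb EN_0=0$, so $\mathbb E\|\rho p'(\rho)\|^2\le\mathbb E\|p(\rho)-x^\dagger\|^2$. Theorem 3.2 and Minkowski's inequality give the factor $(1+2)^2$.

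For the second bound, let $s=\rho\lambda$ for an eigenvalue $\lambda$ of $H$. The following table lists the absolute values of the multipliers of $x^\dagger$ and of $\rho J^T\xi$.

| vector | multiplier of $x^\dagger$ | multiplier of $\rho J^T\xi$ |
|---|---|---|
| $\gamma(\rho/4)-x^\dagger$ | $e^{-s/4}$ | $(1-e^{-s/4})/s$ |
| $\gamma(\rho)-x^\dagger$ | $e^{-s}$ | $(1-e^{-s})/s$ |
| $\rho\gamma'(\rho/2)$ | $se^{-s/2}$ | $e^{-s/2}$ |

Each entry in the last two rows is at most four times the entry in the first row of its column. Theorem 3.3 therefore gives the factor $(4+\frac32\cdot4)^2$. □

## 4. Properties of the Model Decrease

Recall that $\delta=\max\{0,-\lambda_{\min}(H)\}$. For $\delta=0$, the next proof is the classical combination of convexity with orthogonal gradients [16]; see also [5]. An induction on the distance to the iterates handles negative curvature.

**Lemma 4.1.** *Let $x\in\mathbb R^n$ and suppose that $V=-\psi(x)-\frac\delta2\|x\|^2>0$. Then $2V\le L$ and $\|Y(2V)\|\le2\|x\|$.*

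*Proof.* We show by induction that
$$r_j^Tx\ge V-t_j/2\qquad\text{for all } j\le m+1\text{ with }t_j<2V. \tag{4.1}$$
Suppose that $t_j<2V$ and that (4.1) holds for the smaller indices. Then $r_i^Tx\ge(t_j-t_i)/2$ for $i<j$. By (2.4), $v_j^Tx\ge\frac12\|v_j\|^2$, that is, $\|x-v_j\|\le\|x\|$. Since $\psi(v_j)=-t_j/2$ and $r_j^Tv_j=0$, we get
$$\psi(x)=\psi(v_j)-r_j^T(x-v_j)+\tfrac12(x-v_j)^TH(x-v_j)\ge-\frac{t_j}2-r_j^Tx-\frac\delta2\|x\|^2 .$$
This is (4.1) for the index $j$.

If $L<2V$, then $r_{m+1}=0$ contradicts (4.1). Hence $2V\le L$. Finally, (2.4) and (4.1) give $Y(2V)^Tx\ge\frac12\|Y(2V)\|^2$, and the Cauchy–Schwarz inequality completes the proof. □

**Theorem 4.2.** *For every symmetric $H$, every $\Delta>0$ and every $c\in(0,2]$, inequality (1.5) holds. The step of Algorithm 1 satisfies $\|s\|\le\Delta$ and*
$$-\psi(s)\ge\frac34\Big(\operatorname{Pred}(\Delta)-\frac{\delta\Delta^2}2\Big). \tag{4.2}$$

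*Proof.* By (2.4),
$$-\psi(\theta Y(t))\ge(\theta-\theta^2/2)\,t\ge0,\qquad0\le\theta\le1. \tag{4.3}$$
Let $x$ solve (1.2) and define $V$ as in Lemma 4.1. Then $V\ge\operatorname{Pred}(\Delta)-\delta\Delta^2/2$, and by (4.3) we may assume that $V>0$.

Lemma 4.1 and (2.5) give $\|Y(cV)\|\le c\Delta$. Thus $\Gamma_{c\Delta}=Y(t)$ with $t\ge cV$, and (4.3) with $\theta=1$ proves (1.5).

For Algorithm 1 we have $s=\theta Y(t)$ with $t\ge2V$ and $\theta\in[\frac12,1]$. Hence $-\psi(s)\ge\frac38\cdot2V$. □

**Corollary 4.3.** *Suppose that $\delta>0$, and let $z$ be a unit vector with $g^Tz\le0$ and $z^THz\le-\zeta\delta$, where $0<\zeta\le1$. The better of $s$ and $\Delta z$ achieves the fraction $3\zeta/(4\zeta+3)$ of $\operatorname{Pred}(\Delta)$. The better of $\Gamma_\Delta$ and $\Delta z$ achieves the fraction $\zeta/(2\zeta+1)$.*

*Proof.* Insert $\delta\Delta^2/2\le-\psi(\Delta z)/\zeta$ into (4.2), and into (1.5) with $c=1$. □

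For an exact eigenvector the two fractions are $3/7$ and $1/3$. Thus one unshifted conjugate gradient run and one direction of sufficiently negative curvature give a fixed fraction of the optimal decrease, even in the hard case.

For convex models, a few more stored points bring the fraction arbitrarily close to one. The next theorem assumes $b\in\operatorname{range}H$. This holds whenever $H=F'^TF'+C$ with $C\succeq0$ and $g=F'^TF$.

**Theorem 4.4.** *Let $H\succeq0$, $b\in\operatorname{range}H$ and $0<\eta\le\frac14$. Put*
$$\Delta_i=\eta(1+\eta)^i\Delta,\qquad 0\le i\le K=\Big\lceil\frac{2\log(1/\eta)}{\log(1+\eta)}\Big\rceil .$$
*The span of $\Gamma_{\Delta_0},\dots,\Gamma_{\Delta_K}$ contains a vector $\bar p$ with $\|\bar p\|\le\Delta$ and $-\psi(\bar p)\ge(1-4\eta)\operatorname{Pred}(\Delta)$.*

*Proof.* Here $H$ is positive definite on $\mathcal K$, and the path ends at $H^+b$. If $\|H^+b\|\le\Delta$, take $\bar p=\Gamma_{\Delta_K}=H^+b$. Otherwise the solution of (1.2) is $x=(H+\lambda I)^{-1}b$ with $\lambda>0$ and $\|x\|=\Delta$.

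We first show that $x$ is a convex combination of the iterates. For $j\le m$ put $\pi_j=\lambda\,r_j^Tx/\|r_j\|^2$, which is positive by (2.6). Then $\sum_{j\le m}\pi_jr_j=\lambda x$. By (2.3) and $Hd_m=r_m/\alpha_m$,
$$\sum_{j\le m}\pi_j=\frac{(b-Hx)^Td_m}{\|r_m\|^2}=1-\frac{r_m^Tx}{\alpha_m\|r_m\|^2}\le1 .$$
Let $\pi_{m+1}=1-\sum_{j\le m}\pi_j$. Since $Hv_j=b-r_j$, we have $H\sum_j\pi_jv_j=b-\lambda x=Hx$. Hence $x=\sum_j\pi_jv_j$.

For a bounded function $W\ge0$ on $[0,L]$, put $X(W)=\int_0^LW(t)Y'(t)\,dt$, and let $\phi(a)=a-a^2/2$. On the $k$th segment, $Y'=d_k/\|r_k\|^2$ and $Y'^THY'=1/(t_{k+1}-t_k)$. Conjugacy, the Cauchy–Schwarz inequality and (2.4) give
$$r_j^TX(W)=\int_{t_j}^LW,\qquad-\psi(X(W))\ge\int_0^L\phi(W). \tag{4.4}$$
The inequality is an equality if $W$ is constant on each segment.

Now take $W(t)=\sum_{t_j>t}\pi_j$. This function is nonincreasing with values in $[0,1]$ and vanishes for $t\ge L$. We have $x=X(W)$ and $\operatorname{Pred}(\Delta)=\int_0^L\phi(W)$.

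Let $\tau_i$ be the level of $\Gamma_{\Delta_i}$. By (2.5), $\tau_{i+1}\le(1+\eta)\tau_i$. Define $W_0=1$ on $[0,\tau_0)$, $W_0=W(\tau_{i+1})$ on $[\tau_i,\tau_{i+1})$, and $W_0=0$ from $\tau_K$ on. Put
$$\kappa=\frac1{\tau_K}\int_{\tau_K}^LW,\qquad \hat p=X(W_0)+\kappa Y(\tau_K).$$
The vector $\hat p$ lies in the required span. By (4.4), in Lanczos coordinates,
$$0\le\kappa Y(\tau_K)\le x,\qquad 0\le\hat p\le x+Y(\tau_0).$$
The second relation gives $\|\hat p\|\le(1+\eta)\Delta$. The first gives $\kappa\le\eta$, because either $\tau_K=L$ and $\kappa=0$, or $\|Y(\tau_K)\|=\Delta_K\ge\Delta/\eta$.

On $[0,\tau_K)$ we have $W_0(t)\ge W((1+\eta)t)$ and $W_0\le2\phi(W_0)$. Thus (4.4) yields
$$\begin{aligned}-\psi(\hat p)&\ge\int\phi(W_0)-\kappa\int W_0+\Big(1-\frac\kappa2\Big)\kappa\tau_K\\&\ge\frac{1-2\eta}{1+\eta}\int_0^{\tau_K}\phi(W)+\Big(1-\frac\eta2\Big)\int_{\tau_K}^LW\ \ge\ \frac{1-2\eta}{1+\eta}\operatorname{Pred}(\Delta).\end{aligned}$$
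Take $\bar p=\hat p/(1+\eta)$. The convexity of $\psi$ and the inequality $(1-2\eta)/(1+\eta)^2\ge1-4\eta$ finish the proof. □

**Remark 4.1.** The radii $\Delta_i$ are known in advance, so the points can be stored during one pass. Their products with $H$ are available from the residuals. Minimizing over their span is then a trust-region problem of dimension at most $K+1$, and it needs no further product with $H$.

**Remark 4.2.** The first $k$ segments of $\Gamma$ form the conjugate gradient path of the model restricted to the $k$th Krylov space. Theorems 4.2 and 4.4 therefore remain true when the run is stopped after $k$ segments, provided $\operatorname{Pred}(\Delta)$ is taken over that space. This is the decrease attained by the $k$th generalized Lanczos iterate [9].

## 5. Extremal Examples

The following examples are exact calculations; we report no numerical experiments.

**Example 5.1 (the constant in Theorem 3.2).** Let $n=1$ and $H=b=\rho=1$. Then $\Gamma(1)=1$, $p(1)=\frac12$ and $p'(1)=\frac14$. Equality holds in (1.4).

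**Example 5.2 (the norm in Theorem 3.2).** Let $H=\operatorname{diag}(1,0)$ and $b=(1,\beta)^T$. The first vertex has time $\rho=1+\beta^2$ and equals $\rho b$. The first coordinates of $\Gamma(\rho)-p(\rho)$ and $\rho p'(\rho)$ are $\rho^2/(1+\rho)$ and $\rho/(1+\rho)^2$. Their ratio $\rho(1+\rho)$ is unbounded as $\beta\to\infty$.

The ratio remains large when the zero eigenvalue is made slightly positive. So for no $a>0$ does (1.4) hold with a universal constant in the norm $\|H^a\cdot\|$. In particular, it fails in the energy norm.

**Example 5.3 (sharpness of Theorem 4.2).** Fix $\Delta>0$, $c\in(0,2]$ and $\delta\ge0$. Put $h=1/(c\Delta)$, $b=e_1$ and
$$H=\begin{pmatrix}h&-\beta\\-\beta&\beta^2/(h+\delta)-\delta\end{pmatrix}.$$
The smallest eigenvalue is $-\delta$, and its unit eigenvector tends to $e_1$ as $\beta\to\infty$. Hence $\operatorname{Pred}(\Delta)\to\Delta+\delta\Delta^2/2$.

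On the other hand, $\Gamma_{c\Delta}=v_2=c\Delta e_1$, and its decrease is $c\Delta/2$. For $c=2$, Algorithm 1 returns $\Delta e_1$, with decrease $3\Delta/4$. Both (1.5) and (4.2) become equalities in the limit.

**Example 5.4 (the radius factor in Algorithm 1).** Suppose that Algorithm 1 is run with radius $c\Delta$ in place of $2\Delta$. For $1\le c<2$, Example 5.3 with $\delta=0$ gives the limiting fraction $1-1/(2c)<3/4$.

For $c>2$, take $\Delta=1$, $H=\operatorname{diag}(1,0)$ and $b=(1,\epsilon)^T$. The path goes to $(1+\epsilon^2)b$ and continues along $e_2$. As $\epsilon\to0$, the decrease of the scaled step tends to $1/c-1/(2c^2)$, while $\operatorname{Pred}(1)\to1/2$. The limiting fraction is $(2c-1)/c^2<3/4$. So $c=2$ is the unique best factor $c\ge1$ for convex models.
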